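# A Short Proof of the Transfer Theorem for Unique Characterisations of Temporal Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Ryzhikov, Wolter and Zakharyaschev showed that, for ontologies admitting containment reduction, unique characterisability by examples transfers from domain queries to satisfiable temporal path queries with 'next', 'later' and 'now or later'. It transfers exactly to the safe queries, and to all satisfiable queries if the class omits 'now or later' or has bounded temporal depth. Polynomial size is preserved. We give a short, self-contained proof of this theorem, in which one example set, built by weakening a single letter at a time, serves all three cases.

## 1. Introduction

A set of positive and negative examples uniquely characterises a query if no inequivalent query in a given class fits it. Such sets explain queries, and they must exist if the class is to be learnable with membership queries in Angluin's framework [1]. They have been constructed for classes of conjunctive queries (CQs) [2], for queries mediated by description logic ontologies [3], and for temporal queries without ontologies [4]. Jung, Ryzhikov, Wolter and Zakharyaschev [5, 6] brought the last two lines of work together. Their central result, Theorem 5 of [5], lifts characterisations of domain queries under an ontology to path queries

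$$q=r_0\wedge o_1(r_1\wedge o_2(r_2\wedge\dots\wedge o_m r_m)),\qquad o_j\in\{\bigcirc,\Diamond,\Diamond_r\}.\tag{1}$$

We reprove all parts of that result as Theorem 1 below. The separate results of [5] on 'until' and on learning are not considered here.

**The known approach.** The proof in [6] builds on the technique of Fortin et al. [4, Theorem 8]. There, a query is cut into *blocks* at its diamonds, and a positive example lists the blocks far apart. Five rewriting rules weaken, split or partly duplicate a block to produce negative examples. One checks that the query fails on the output of each rule. One then shows that a competing query either maps isomorphically onto the blocks or is caught by some rule.

**Our approach.** We use one operation: weakening one letter of a block. For each block after the initial one, we form a single negative example by replacing the block with the list of all its weakenings, repeated many times. A competitor that lacks the block can move its own blocks into successive repetitions. It does not matter how those blocks split or overlap the missing one, so no analysis of these configurations is needed. One confinement lemma shows that these examples are negative, determines the distances between blocks, and gives the separation needed for unsafe queries.

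## 2. Related Work

Several ingredients come from [4]: blocks, the normal form, lone conjuncts, the widely spaced positive example, the examples that vary one gap, and the use of a short positive example to bound competitors. The alternating queries that witness non-characterisability also come from there. The adaptation of normal forms and safety to ontologies is due to [5, 6]. We prove everything we need about these notions.

The closest precedent for our negative examples is [4, Example 1(iii)], which characterises $\Diamond_r(A\wedge B)$ among queries of bounded size using the negative example $(\{A\}\{B\})^n$. We apply such repetition to whole blocks and show that, for safe queries, the number of repetitions can be chosen independently of the competitor. Infinite repetition is used in the transfinite examples of [7]. For propositional path queries without $\Diamond_r$ and without ontologies, frontiers give another route to characterisations [8]; see also [9].

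## 3. Domain and Temporal Queries

**Non-temporal case.** Fix an ontology $\mathcal O$ and a class $\mathcal Q$ of CQs with one answer variable, called *domain queries*. As in [6], $\mathcal Q$ is closed under conjunction; we include the empty conjunction $\top$. Satisfiability, containment ($\models$) and equivalence are always meant wrt $\mathcal O$, and we identify equivalent domain queries.

A *letter* $\alpha$ is a pointed data instance $(\mathcal A,a)$ that is satisfiable with $\mathcal O$. After renaming, all letters have the same point $a$. We write $\alpha\models r$ for $\mathcal O,\mathcal A\models r(a)$. The letter $\emptyset$ contains only $\top(a)$, and the only domain query it satisfies is $\top$.

If $\mathcal O$ admits *containment reduction*, then every satisfiable $r\in\mathcal Q$ has a letter $\hat r$ such that

**(D1)** $\hat r\models s$ iff $r\models s$, for all $s\in\mathcal Q$.

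A *singular$^+$ characterisation* of $r$ is a unique characterisation within $\mathcal Q$ whose only positive example is $\hat r$. Let $N(r)$ be its finite set of negative examples. A query strictly weaker than $r$ holds in $\hat r$ but cannot fit the characterisation. Hence

**(D2)** no letter in $N(r)$ satisfies $r$, and each $s\in\mathcal Q$ strictly weaker than $r$ is satisfied by some letter in $N(r)$.

In particular, $N(r)$ is nonempty if $r\ne\top$. These two properties are all we use of the hypotheses on $\mathcal O$.

A domain query is *meet-reducible* if it is the conjunction of two strictly weaker queries in $\mathcal Q$. By induction, a query that is not meet-reducible is not the conjunction of any nonempty finite set of strictly weaker ones.

**Temporalisation.** A *word* is a nonempty finite sequence of letters, numbered from $0$. Positions beyond its end carry $\emptyset$. Words are the satisfiable pointed temporal data instances. Unsatisfiable instances satisfy every query and can be ignored. The atoms $\top(c)$ that are added in [6] to give all letters the same individuals are treated as purely notational.

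The class $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ consists of the queries (1) with $r_j\in\mathcal Q$, and $LTL_p^{\bigcirc\Diamond}(\mathcal Q)$ of those without $\Diamond_r$. The number $m$ is the *temporal depth*. A word satisfies (1) if there are positions $t_0=0,t_1,\dots,t_m$ such that the letter at $t_j$ satisfies $r_j$ and, for $j\geq 1$,

$$t_j-t_{j-1}\in X_j,\qquad\text{where } X_j=\{1\},\ [1,\infty),\ [0,\infty)\ \text{ for }\ o_j=\bigcirc,\ \Diamond,\ \Diamond_r,\text{ respectively.}$$

A query *fits* a pair $E=(E^+,E^-)$ of finite sets of words if it holds in all of $E^+$ and none of $E^-$. The pair *uniquely characterises* $q$ within a class if $q$ fits it and every query in the class that fits it is equivalent to $q$. As in [6], the queries to be characterised are *satisfiable*, meaning that all their $r_j$ are.

**Blocks and safety.** A *block* $B=s_0\dots s_k$ is a nonempty sequence of satisfiable domain queries, its *entries*. It is *primitive* if $k=0$. It *holds on* the interval $[x,x+k]$ of a word if the letter at $x+j$ satisfies $s_j$ for all $j\le k$. Put $\hat B=\hat s_0\dots\hat s_k$. We consider expressions

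$$B_0\langle g_1\rangle B_1\cdots\langle g_n\rangle B_n\tag{2}$$

with *gaps* $g_i\in\mathbb N$ and *initial* block $B_0$. A *match* of (2) in a word places each $B_i$ on an interval $[x_i,y_i]$ on which it holds, so that $x_0=0$ and $x_i-y_{i-1}\ge g_i$. Thus (2) denotes a path query: entries within a block are joined by $\bigcirc$, gap $0$ stands for $\Diamond_r$, and a gap $g>0$ for $g$ nested $\Diamond$'s.

The expression (2) is a *normal form* if it satisfies the following conditions, where $s$ is the last entry of $B_{i-1}$ and $t$ the first entry of $B_i$.

**(N1)** The first and last entries of all blocks differ from $\top$, with the possible exception of the first entry of $B_0$.

**(N2)** If $g_i=0$ and $B_i$ is primitive, then $s\not\models t$. If $g_i=0$ and $B_{i-1}$ is primitive and not initial, then $t\not\models s$.

**(N3)** If $g_i=0$, then $s\wedge t$ is satisfiable.

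A *lone conjunct* is a primitive, non-initial block whose entry is meet-reducible. A query is *safe* if it is equivalent to a normal form without lone conjuncts.

## 4. Unique Characterisations in $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$

**Theorem 1** ([5, Theorem 5])**.** *Suppose $\mathcal O$ admits containment reduction and singular$^+$ characterisations within $\mathcal Q$. Let $q\in LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ be satisfiable.*

*(i) $q$ is uniquely characterisable within $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ iff $q$ is safe.*

*(ii) If $q\in LTL_p^{\bigcirc\Diamond}(\mathcal Q)$, then $q$ is uniquely characterisable within $LTL_p^{\bigcirc\Diamond}(\mathcal Q)$.*

*(iii) If $q$ has temporal depth at most $d$, then $q$ is uniquely characterisable within the $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$-queries of temporal depth at most $d$.*

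*If the singular$^+$ characterisations have polynomial size, then the characterisations in (i) and (ii) can be chosen of size polynomial in $|q|$, and those in (iii) of size polynomial in $|q|$ and $d$.*

### 4.1. Normal forms and their matches

**Lemma 2.** *Every satisfiable query (1) is equivalent to a normal form with at most $m+1$ blocks, with entries among $\top,r_0,\dots,r_m$, and with no more zero gaps than (1) has occurrences of $\Diamond_r$.*

*Proof.* View the query as the sequence $r_0,X_1,r_1,\dots,X_m,r_m$. To *delete* $r_j$, for $j>0$, replace $X_j,r_j,X_{j+1}$ by the sumset $X_j+X_{j+1}$, or drop $X_j,r_j$ if $r_j$ is last. Each set remains a positive singleton or a ray $[g,\infty)$, and the number of rays $[0,\infty)$ does not grow. Delete $r_j$ whenever

- $r_j=\top$, or
- all sets next to $r_j$ are rays, and $r_j$ is joined by $[0,\infty)$ to a neighbour that entails it.

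Both steps preserve equivalence; in the second, $t_j$ can be taken to be the position of that neighbour. When no step applies, replace $[0,\infty)$ by $[1,\infty)$ between neighbours whose conjunction is unsatisfiable. No letter satisfies both, so this too preserves equivalence. Finally, cut the sequence into blocks at the rays, read $[g,\infty)$ as the gap $g$, and replace each $\{e\}$ by $e-1$ entries $\top$. The two kinds of deletion ensure (N1) and (N2), and the replacement of rays ensures (N3). ∎

From now on, fix a satisfiable $q$ of the form (1) and any normal form (2) equivalent to it. Put

$$b=m+1,\qquad \#=\emptyset^{\,b},\qquad S=\hat r_0\dots\hat r_m,\qquad W=\hat B_0\,\#\,\hat B_1\,\#\cdots\#\,\hat B_n .$$

Call a normal form *short* if its block lengths and gaps are at most $b$. By (N1), a match puts each end of each block at position $0$ or on a letter other than $\emptyset$. So every normal form that holds in $S$ is short, and this includes (2). We need two observations on matches.

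**(M1)** *A match of a short normal form in $u_0\#\cdots\#u_l$ puts each block inside one of the pieces $u_j$.*

Indeed, both ends of the block lie in pieces, and the block is too short to cross $\#$.

**(M2)** *If a match of a normal form puts its block $B$ on a copy of $\hat B$, then no other non-initial block lies in that copy.*

Otherwise a non-initial neighbour of $B$ would lie in the copy. It would have to sit on the last position if it follows $B$, and on the first if it precedes $B$. It would therefore be primitive, joined to $B$ by a zero gap and, by (D1), entailed by the adjacent entry of $B$. This contradicts (N2).

For $i\le j$, let $W[i,j:=u]$ be the result of replacing $\hat B_i\#\cdots\#\hat B_j$ in $W$ by the word $u$. We write $W[i:=u]$ if $i=j$.

**Lemma 3** (confinement)**.** *Every match in $W[i,j:=u]$ of a short normal form with blocks $B_0,\dots,B_n$ puts $B_i,\dots,B_j$ inside $u$.*

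*Proof.* By (M1), every block lies in $u$ or in one of the remaining pieces $\hat B_l$.

Suppose $B_i$ lies to the left of $u$. Take the least $k\le i$ such that $B_k$ lies in a piece $\hat B_l$ with $l<k$. Matches preserve order, so by minimality both $B_{k-1}$ and $B_k$ lie in $\hat B_{k-1}$. This contradicts (M2).

Suppose $B_j$ lies to the right of $u$. Take the greatest $k\ge j$ such that $B_k$ lies in a piece $\hat B_l$ with $l>k$. Then both $B_k$ and $B_{k+1}$ lie in $\hat B_{k+1}$. Since $B_0$ starts at position $0$, we have $k>0$, again contradicting (M2). ∎

### 4.2. The examples

**Examples for gaps.** For $1\le i\le n$ and $x\ge1$, let

$$G_i(x)=W[i-1,i:=\hat B_{i-1}\,\emptyset^{\,x-1}\,\hat B_i].$$

Define $G_i(0)$ in the same way, but merge the last letter $\hat s$ of $\hat B_{i-1}$ and the first letter $\hat t$ of $\hat B_i$ into the single letter $\widehat{s\wedge t}$. If $s\wedge t$ is unsatisfiable, $G_i(0)$ is undefined. For every short normal form $p=B_0\langle f_1\rangle B_1\cdots\langle f_n\rangle B_n$ and every defined $G_i(x)$,

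$$G_i(x)\models p\quad\text{iff}\quad x\ge f_i.\tag{3}$$

If $x\ge f_i$, put every block on its own copy. Conversely, Lemma 3 confines $B_{i-1}$ and $B_i$ to $|B_{i-1}|+|B_i|+x-1$ consecutive positions, and together they span at least $|B_{i-1}|+|B_i|+f_i-1$.

**Examples for blocks.** A *weakening* of $B_i$ is a word obtained from $\hat B_i$ by replacing one letter $\hat r$ with a letter from $N(r)$. By (D2), $B_i$ does not hold on any of its weakenings.

**Lemma 4.** *Let a block $C\neq B_i$ hold on an interval $I$ inside $\hat B_i$, where $I$ starts at $0$ if $i=0$. Then $C$ holds on $I$ in some weakening of $B_i$.*

*Proof.* If $I$ is all of $\hat B_i$, then by (D1) some entry of $C$ is strictly weaker than the corresponding entry of $B_i$, and (D2) supplies the replacement letter. Otherwise $I$ misses an end position, which is the last one if $i=0$. The entry $r$ at that position differs from $\top$ by (N1), and any letter of $N(r)$ will do. ∎

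Let $K\ge2b$. For $i\ge1$, let $v_1,\dots,v_l$ be all the weakenings of $B_i$; there is at least one by (N1). Put

$$V_i=v_1\#\cdots\#v_l,\qquad U_i=\underbrace{V_i\#\cdots\#V_i}_{K\text{ copies}} .$$

The example set $E_K$ consists of

- (a) the positive examples $S$ and $W$;
- (b) the negative examples $v\#W$, for all weakenings $v$ of $B_0$;
- (c) the negative examples $W[i:=U_i]$, for $1\le i\le n$;
- (d) all defined $G_i(x)$ with $0\le x\le b$, positive if $x\ge g_i$ and negative otherwise.

The query $q$ fits $E_K$. This is clear for (a), and (3) gives (d). In (b), $B_0$ fails at position $0$. In (c), Lemma 3 would put $B_i$ inside $U_i$, and (M1) would then put it on one of its own weakenings, which is impossible.

### 4.3. Uniqueness

**Lemma 5.** *Let $p\in LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ fit $E_K$. If (2) has no lone conjunct, or $p$ has fewer than $K$ occurrences of $\Diamond_r$, then $p$ is equivalent to $q$.*

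*Proof.* As $S\models p$, the query $p$ is satisfiable. Replace it by the normal form from Lemma 2, which is short, and fix a match of $p$ in $W$. By (M1), its blocks divide into consecutive, possibly empty lists $P_0,\dots,P_n$, where $P_i$ consists of the blocks placed in $\hat B_i$.

*Step 1: the initial block of $p$ is $B_0$.* Otherwise, by Lemma 4, it holds at the start of a weakening $v$ of $B_0$. Place it there in $v\#W$, and leave the other blocks at their places within $W$. This only increases the distance after the initial block, so $v\#W\models p$, contrary to (b).

*Step 2: $B_i$ occurs in $P_i$ for every $i\ge1$.* Suppose it does not. We first divide $P_i$ into at most $K$ consecutive groups, each of which acts as a single block different from $B_i$.

If $B_i$ is a lone conjunct, let every block be its own group. All blocks of $P_i$ share one position, so they are joined by zero gaps. By hypothesis and Lemma 2, $p$ has fewer than $K$ zero gaps. Hence there are at most $K$ groups.

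If $B_i$ is not a lone conjunct, group together the blocks placed on the same interval. The sum of the interval's endpoints strictly increases from one group to the next, so there are at most $2b\le K$ groups. A group with several members consists of primitive blocks joined by zero gaps, and we treat it as the primitive block given by their conjunction. If $B_i$ is not primitive, this block differs from $B_i$ in length. If $B_i$ is primitive, it differs because all its conjuncts are strictly weaker than the entry of $B_i$, which is not meet-reducible.

By Lemma 4, every group holds on some interval of $V_i$. In $W[i:=U_i]$, place the $k$th group in the $k$th copy of $V_i$, and leave all other blocks at their places within their pieces $\hat B_j$. Two successive blocks of $p$ now either have the same distance as before or are separated by $\#$. As $p$ is short, this is a match, contrary to (c).

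*Step 3: the gaps agree.* By Steps 1 and 2 and (M2), each $P_i$ consists of $B_i$ alone. So $p=B_0\langle f_1\rangle B_1\cdots\langle f_n\rangle B_n$ with all $f_i\le b$. By (N3), both $G_i(f_i)$ and $G_i(g_i)$ are defined, and so they occur in (d). Since $p$ and $q$ agree on them, (3) gives $f_i=g_i$. ∎

**Lemma 6.** *If (2) has a lone conjunct, then $q$ is not uniquely characterisable within $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$.*

*Proof.* Let $B_i$ be a lone conjunct with entry $s\wedge t$, where $s$ and $t$ are strictly weaker than $s\wedge t$. Neither of them is $\top$. Obtain $q_k$ from (2) by replacing $B_i$ with $2k$ primitive blocks

$$s\,\langle0\rangle\,t\,\langle0\rangle\cdots\langle0\rangle\,s\,\langle0\rangle\,t .$$

Clearly $q$ entails $q_k$. In a match of $q_k$ in a word of length less than $2k$, the new blocks all lie within the word, so two successive ones share a position. Placing $B_i$ there gives a match of $q$. Hence any finite example set that $q$ fits is also fitted by $q_k$, for large $k$.

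However, $W[i:=(\hat s\,\hat t\,)^k]$ satisfies $q_k$. It does not satisfy $q$, by Lemma 3, because neither $\hat s$ nor $\hat t$ satisfies $s\wedge t$. So $q_k$ is not equivalent to $q$. ∎

*Proof of Theorem 1.* By Lemmas 5 and 6, $q$ is uniquely characterisable within $LTL_p^{\bigcirc\Diamond\Diamond_r}(\mathcal Q)$ iff (2) has no lone conjunct. As (2) was an arbitrary normal form of $q$, this proves (i). It also shows that safety can be read off any normal form, so we may use the one from Lemma 2. By Lemma 5, $E_{2b}$ is the required characterisation in (i) and (ii), and $E_{2(d+1)}$ is the one in (iii).

For the size, let $M\geq 1$ bound the sizes of $\hat r$ and $N(r)$ whenever $r$ is an entry of (2) or a satisfiable conjunction of two entries. There are at most $b$ blocks, each with at most $bM$ weakenings. So $E_K$ consists of $O(b^2+bM)$ words of length $O(Kb^2M)$, with letters of size $O(M)$. If the singular$^+$ characterisations have polynomial size, then $M$ is polynomial in $|q|$, and the stated bounds follow. ∎

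## 5. Outlook

Lemma 5 shows that parts (ii) and (iii) have a common reason: it suffices to bound the number of occurrences of $\Diamond_r$ in the competing queries, whatever their temporal depth. It would be interesting to know whether the examples $W[i:=U_i]$, each of which tests for an entire block, also simplify the learning algorithms of [5, 6].
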